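# Optimal Error Bounds for Approximate Policy Iteration without Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate policy iteration can oscillate forever, and it amplifies policy evaluation errors by the square of the horizon $1/(1-\gamma)$. Minimizing the Bellman residual globally removes one factor of the horizon, but is NP-hard. We show that a local method also removes this factor. The optimistic approximate policy iteration of Petrik and Zilberstein drives the Bellman residual geometrically down to the error $\beta$ with which the features evaluate fixed policies, with no amplification. The result is a convergent, polynomial-time form of policy iteration whose greedy policy has limiting loss at most $2\gamma\beta/(1-\gamma)$. This constant is optimal. The guarantee extends to weighted $L_p$ and hybrid norms, and to samples whose number does not depend on the size of the state space. We also show that it is NP-hard to decide whether any residual below $\beta$ is attainable, and that the analogous guarantee in terms of the inherent Bellman error is PPAD-hard to achieve within any constant factor.

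## 1. Motivation

A method for approximately solving a large Markov decision process (MDP) should terminate quickly and return a policy that is about as good as the features allow. The two standard ways of fitting a value function each miss part of this goal.

*Approximate policy iteration* (API) alternates between fitting the value of a policy and switching to the greedy policy of the fit. Each step is a convex problem. The iterates may cycle, however, and evaluation errors of size $\epsilon$ can cause a loss of $2\gamma\epsilon/(1-\gamma)^2$ (Bertsekas and Tsitsiklis, 1996). The bound improves by a factor of $1-\gamma$ when API happens to converge (Guestrin et al., 2003; Bertsekas, 2011).

*Bellman residual minimization* has a loss bound that is linear in the horizon. Petrik and Zilberstein (2010) formulated it as a bilinear program and proved it NP-hard. As a practical substitute they proposed *optimistic approximate policy iteration* (OAPI), which minimizes alternately over the policy and the value function. They showed that OAPI terminates and never increases the residual. They gave no a priori bound on the quality of its solution and no polynomial bound on its number of iterations, and we know of none in later work.

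We supply both bounds. For every MDP and every set of features, the iterates of OAPI satisfy

$$
\|v_{k+1}-Lv_{k+1}\|_\infty\;\le\;\frac{2\gamma}{1+\gamma}\,\|v_k-Lv_k\|_\infty+\frac{1-\gamma}{1+\gamma}\,\min_{w\in\mathcal M}\|w-L_{\sigma_k}w\|_\infty .
$$

Here $L$ is the Bellman operator, $\mathcal M$ is the set of representable value functions, and $\sigma_k$ is a policy assembled from greedy actions of $v_k$ and $v_{k+1}$. The two coefficients sum to one, so evaluation errors are averaged rather than accumulated. The nonlinear Bellman equation can therefore be solved efficiently to the same accuracy as the linear equations of the policies met along the way.

Sections 2 and 3 introduce the notation and the algorithms. Section 4 proves the main result and extends it to other norms. Section 5 treats sampling. Section 6 states two hardness results that delimit the guarantee and compares it with earlier work. The appendix contains the remaining proofs.

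## 2. Framework and Notation

An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, transition probabilities $P$, rewards $r$, an initial distribution $\alpha$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. A policy $\sigma$ has transition matrix $P_\sigma$, reward vector $r_\sigma$, value function $v_\sigma$, and visitation frequencies $u_\sigma=(I-\gamma P_\sigma^{\top})^{-1}\alpha$. An optimal policy is denoted $\pi^*$, and its value $v^*$.

Let $L_\sigma w=r_\sigma+\gamma P_\sigma w$ and $Lw=\max_a L_aw$. Maxima and absolute values of vectors are taken componentwise. We abbreviate the residuals as

$$
R_\sigma w=w-L_\sigma w,\qquad Rw=w-Lw=\min_a R_aw,\qquad \rho(w)=\|Rw\|_\infty .
$$

A policy $\pi$ is *greedy* for $w$ when $R_\pi w=Rw$. Since $R_\sigma w-R_\sigma w'=(I-\gamma P_\sigma)(w-w')$, all policies $\sigma,\pi,\xi$ satisfy

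$$
\|w-w'\|_\infty\le H\,\|R_\sigma w-R_\sigma w'\|_\infty, \tag{1}
$$

$$
R_\pi w-R_\xi w\le R_\pi w'-R_\xi w'+2\gamma\|w-w'\|_\infty\mathbf 1. \tag{2}
$$

The residual controls both the robust and the expected policy loss.

**Lemma 1** (e.g., Williams and Baird, 1993; Xie and Jiang, 2020). *If $\pi$ is greedy for $v$, then*

$$
\|v^*-v_\pi\|_\infty\le2\gamma H\rho(v),\qquad \alpha^\top(v^*-v_\pi)\le(u_{\pi^*}+u_\pi)^\top|Rv| .
$$

*Proof.* Every policy satisfies $v-v_\sigma=(I-\gamma P_\sigma)^{-1}R_\sigma v$. Since $R_{\pi^*}v\ge Rv=R_\pi v$,

$$
v^*-v\le(I-\gamma P_{\pi^*})^{-1}|Rv|,\qquad v-v_\pi\le(I-\gamma P_\pi)^{-1}|Rv|.
$$

Adding these gives the second bound. The first follows by substituting them into $v^*-v_\pi\le\gamma P_{\pi^*}(v^*-v)+\gamma P_\pi(v-v_\pi)$. ∎

## 3. Value Function Approximation

The representable value functions form a nonempty convex polyhedron $\mathcal M\subseteq\mathbb R^{\mathcal S}$, such as the span of a feature matrix $\Phi$. We measure its quality by how well it evaluates a fixed policy.

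**Definition 2.** *The evaluation error of a policy $\sigma$ is $\operatorname{err}(\sigma)=\min_{w\in\mathcal M}\|R_\sigma w\|_\infty$. The evaluation error of $\mathcal M$ is $\beta=\sup_\sigma\operatorname{err}(\sigma)$.*

The classical analysis of API assumes instead that the values of deterministic policies are close to $\mathcal M$. That assumption implies that $\beta$ is small.

**Proposition 3.** *Let $\epsilon=\max_\pi\min_{w\in\mathcal M}\|w-v_\pi\|_\infty$, where $\pi$ ranges over deterministic policies. Then $(1-\gamma)\epsilon\le\beta\le(1+\gamma)\epsilon$.*

The algorithm $L_\infty$-API takes $\pi_k$ greedy for $v_k$ and lets $v_{k+1}$ minimize $\|R_{\pi_k}w\|_\infty$ over $\mathcal M$ (Guestrin et al., 2003). Its limiting loss is at most $2\gamma H^2\beta$ (see Munos, 2003). Petrik and Zilberstein left its convergence open. It can fail to converge, and its residual can stay far above $\beta$.

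**Proposition 4.** *For every $\gamma>2/3$ there is an MDP with four states and three linear features, one of them constant, such that $\beta\le1/2$ and $L_\infty$-API alternates forever between two policies. No ties occur, and $\rho(v_k)=(1+\gamma)H/4$ for all $k\ge1$.*

Both propositions are proved in Appendix A.1.

OAPI differs from $L_\infty$-API in bounding the residual from below for *all* actions. Given $v_k\in\mathcal M$, it chooses a deterministic greedy policy $\pi_k$. It then lets $(v_{k+1},\phi_k)$ be any optimal solution of

$$
\begin{aligned}
\min_{w\in\mathcal M,\ \phi}\quad&\phi\\
\text{s.t.}\quad&R_{\pi_k}w\le\phi\mathbf 1,\\
&-R_aw\le\phi\mathbf 1\qquad\forall a\in\mathcal A .
\end{aligned}\tag{OAPI}
$$

The original formulation confines the residuals to $[0,2\phi]$ rather than $[-\phi,\phi]$. When $\mathcal M$ is closed under adding constants, the shift $w\mapsto w+H\phi\mathbf 1$ identifies the two programs and preserves greedy policies. We use the symmetric form because it needs no such assumption.

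## 4. Guarantees for Optimistic Policy Iteration

We first analyze OAPI as stated, which bounds the robust loss. We then replace the $L_\infty$ norm by weighted norms to bound the expected loss.

### 4.1 Robust Policy Loss

The main result makes no assumption on the MDP, the initial point, or the way ties are broken.

**Theorem 5.** *For every iteration $k$ of OAPI there is a policy $\sigma_k$, computable from a dual solution of the linear program, such that*

$$
\rho(v_{k+1})\le\phi_k\le\rho(v_k),\qquad 0\le\phi_k-\operatorname{err}(\sigma_k)\le2\gamma H\big(\rho(v_k)-\phi_k\big). \tag{3}
$$

*In each state, $\sigma_k$ either follows $\pi_k$ or randomizes among actions greedy for $v_{k+1}$. With $\lambda=2\gamma/(1+\gamma)$, it follows that*

$$
\rho(v_{k+1})\le\lambda\rho(v_k)+(1-\lambda)\operatorname{err}(\sigma_k). \tag{4}
$$

*In particular,*

$$
\rho(v_k)\le\beta+\lambda^k\rho(v_0),\qquad \|v^*-v_{\pi_k}\|_\infty\le\frac{2\gamma}{1-\gamma}\Big(\beta+\lambda^k\rho(v_0)\Big).
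$$

By (4), $\beta$ can be replaced by $\max_{j<k}\operatorname{err}(\sigma_j)$. Policies unrelated to the iterates do not affect the bound. Inequality (3) also gives a stopping rule that does not require knowing $\beta$. If $\rho(v_k)-\phi_k\le(1-\gamma)\eta/2$, then $\rho(v_{k+1})\le\operatorname{err}(\sigma_k)+\eta$. Thus OAPI slows down only when it has found a policy that the features cannot evaluate much more accurately than the current residual.

The proof reads $\sigma_k$ from the multipliers of the linear program. If no state has multipliers on both its upper and its lower constraints, they certify a lower bound on the evaluation error of a single policy. The weight of the states that have both is bounded by the progress of the iteration.

To make this precise, let $\pi$ be greedy for $v$, and take any weights $y(s)\ge0$ and $x(s,a)\ge0$. Put $x(s)=\sum_ax(s,a)$ and define

$$
\Lambda(w)=\sum_sy(s)(R_\pi w)(s)-\sum_{s,a}x(s,a)(R_aw)(s).
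$$

Let $\xi$ be the policy that plays $x(s,\cdot)/x(s)$ where $x(s)>0$ and follows $\pi$ elsewhere. Let $\sigma$ follow $\xi$ where $x(s)>y(s)$ and follow $\pi$ elsewhere. Finally, define the overlap $o(s)=\min\{x(s),y(s)\}$ and $q=2\sum_so(s)$.

**Lemma 6.** *We have $\Lambda(v)\le|y-x|^\top|Rv|$. Moreover, every $w$ satisfies*

$$
\Lambda(w)\le|y-x|^\top|R_\sigma w|+o^\top(R_\pi w-R_\xi w).
$$

*Proof.* By definition, $\Lambda(w)=y^\top R_\pi w-x^\top R_\xi w$. Checking the cases $y(s)\ge x(s)$ and $y(s)<x(s)$ separately gives the identity

$$
\Lambda(w)=(y-x)^\top R_\sigma w+o^\top(R_\pi w-R_\xi w),
$$

which implies the second claim.

At $w=v$ the last term is non-positive, because $\pi$ is greedy. Where $y(s)\ge x(s)$ we have $(R_\sigma v)(s)=(Rv)(s)$. Elsewhere the coefficient $y(s)-x(s)$ is negative and $(R_\sigma v)(s)\ge(Rv)(s)$. Hence $\Lambda(v)\le(y-x)^\top Rv$, which implies the first claim. ∎

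*Proof of Theorem 5.* Write $v,v',\pi,\phi$ for $v_k,v_{k+1},\pi_k,\phi_k$. The pair $(v,\rho(v))$ is feasible in (OAPI), so $\phi\le\rho(v)$. Feasibility of $(v',\phi)$ gives

$$
-\phi\mathbf 1\le Rv'\le R_\pi v'\le\phi\mathbf 1,
$$

so $\rho(v')\le\phi$.

Linear programming duality provides multipliers $y$ and $x$ for the upper and lower constraints. Their total weight is one, and

$$
\Lambda(w)\ge\phi\qquad\text{for all }w\in\mathcal M. \tag{5}
$$

Construct $\xi$, $\sigma=\sigma_k$, $o$ and $q$ from these multipliers. Then $\mathbf 1^\top|y-x|=1-q$.

By complementary slackness, $x(s,a)>0$ implies $(R_av')(s)=-\phi$. Every such action is therefore greedy for $v'$, and $\sigma$ has the stated form. It also follows that all entries of $R_\pi v'$, $R_\xi v'$ and $R_\sigma v'$ lie in $[-\phi,\phi]$. In particular, $e=\operatorname{err}(\sigma)\le\phi$. This proves (3) when $\phi=0$, so assume $\phi>0$.

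First apply (5) and Lemma 6 at $w=v$. We obtain $\phi\le(1-q)\rho(v)$. Hence $q<1$ and

$$
\frac{q\,\phi}{1-q}\le\rho(v)-\phi. \tag{6}
$$

Next let $w\in\mathcal M$ attain $\|R_\sigma w\|_\infty=e$. By (1), $\|w-v'\|_\infty\le H(e+\phi)\le2H\phi$. By (2),

$$
R_\pi w-R_\xi w\le(2\phi+4\gamma H\phi)\mathbf 1 .
$$

Applying (5) and Lemma 6 at this $w$ gives

$$
\phi\le(1-q)e+q\phi+2\gamma Hq\phi .
$$

Equivalently, $\phi-e\le2\gamma H\,q\phi/(1-q)$. Together with (6), this proves (3).

Solving (3) for $\phi$ gives $\phi\le\lambda\rho(v)+(1-\lambda)e$, which proves (4). The remaining bounds follow by induction and Lemma 1. ∎

The theorem characterizes the local minima of the residual and bounds the running time.

**Corollary 7.**

1. *After finitely many iterations, $\phi_k=\rho(v_k)$. Let $v$ be such an iterate, or any local minimizer of $\rho$ on $\mathcal M$. Then $\rho(v)=\operatorname{err}(\sigma)\le\beta$ for some possibly stochastic policy $\sigma$ that is greedy for $v$.*
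2. *Suppose $\mathcal M$ is closed under adding constants, and let $v_0$ solve the approximate linear program $\min\{\mathbf 1^\top w: w\in\mathcal M,\ w\ge Lw\}$. Then*
$$
\rho(v_k)\le(1+\eta)\beta\qquad\text{for all }k\ge2H\ln\big(2|\mathcal S|H^2/\eta\big).
$$

*Proof.* The sequence $\phi_k$ is non-increasing, and it takes finitely many values because $\phi_k$ depends only on $\pi_k$. Once $\phi_k=\phi_{k-1}$, (3) forces $\phi_k=\rho(v_k)$, so $v_k$ is itself optimal in (OAPI).

A local minimizer $v$ is also optimal in its program. Indeed, after eliminating $\phi$, the objective is a convex upper bound on $\rho$ that equals $\rho$ at $v$. In both cases, apply Theorem 5 with $v_{k+1}=v_k=v$.

For the second part we follow de Farias and Van Roy (2003). By (1), some $w\in\mathcal M$ satisfies $\|w-v^*\|_\infty\le H\beta$, and hence $\rho(w)\le(1+\gamma)H\beta$. The function $w+(1+\gamma)H^2\beta\mathbf 1$ is feasible in the approximate linear program and exceeds $v^*$ by at most $2H^2\beta$. Since $v_0\ge Lv_0\ge v^*$,

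$$
\rho(v_0)\le\mathbf 1^\top(v_0-v^*)\le2|\mathcal S|H^2\beta .
$$

The claim now follows from $\lambda\le e^{-1/(2H)}$. ∎

Each linear program is determined by the input and a deterministic policy, so its bit size does not grow with $k$. The total time is polynomial in the input size, $H$, and $\log(1/\eta)$. With $d$ features, each program has only $d+1$ variables, and the number of programs is logarithmic in $|\mathcal S|$.

**Remark 8.** No method that returns the greedy policy of a representable function can improve either constant in the limit. Let $\mathcal M$ consist of the constant functions. Take two absorbing states with rewards $1$ and $-1$. A third state can move to the first with reward $0$, or to the second with a small reward $\kappa>0$. Then $\beta=\min_{\mathcal M}\rho=1$. Every greedy policy takes the second action and loses $2\gamma H-\kappa$. In this example $\epsilon=H$, so $\beta$ can be smaller than the classical error by a full factor of the horizon.

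### 4.2 Expected Policy Loss

Uniform accuracy is often too much to ask of the features. Let $\mathcal C$ be a compact convex set of non-negative vectors $c$ with $\mathbf 1^\top c\le1$, and define

$$
\|z\|_{\mathcal C}=\max_{c\in\mathcal C}c^\top|z|,\qquad \beta_{\mathcal C}=\sup_\sigma\min_{w\in\mathcal M}\|R_\sigma w\|_{\mathcal C}.
$$

Every $L_p$ norm weighted by a distribution $\mu$ has this form. For a tolerance $\eta>0$, we replace (OAPI) by the convex program

$$
v_{k+1}\in\arg\min_{w\in\mathcal M}\big\|\max\{\eta\mathbf 1,\ R_{\pi_k}w,\ -Rw\}\big\|_{\mathcal C}. \tag{7}
$$

**Theorem 9.** *Suppose $\mathcal M$ has $L_\infty$ diameter at most $D$, and let $g(v)=\|\max\{\eta\mathbf 1,|Rv|\}\|_{\mathcal C}$. Along the iterates (7), $g(v_k)$ is non-increasing, and*

$$
\|Rv_k\|_{\mathcal C}\le\beta_{\mathcal C}+2\eta\qquad\text{for all }k\ge(1+D/\eta)\ln\big(g(v_0)/\eta\big).
$$

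The Bellman operator need not be a contraction in this norm. The theorem requires no relation between the weights and the dynamics.

*Proof.* Write $v=v_k$ and $\pi=\pi_k$, and let $\phi$ be the optimal value of (7). The objective at $w$ is at least $g(w)$, with equality at $w=v$. Thus $g(v_{k+1})\le\phi\le g(v)$.

The objective is the maximum of $\Lambda(w)+\eta\mathbf 1^\top z$ over non-negative weights $y(s),x(s,a),z(s)$ with $c=y+x+z\in\mathcal C$. These weights form a compact convex set. By the minimax theorem, some choice of them satisfies

$$
\Lambda(w)+\eta\mathbf 1^\top z\ge\phi\qquad\text{for all }w\in\mathcal M .
$$

Construct $\xi,\sigma,o,q$ as before, and note that $|y-x|+z=c-2o$. At $w=v$, Lemma 6 gives

$$
\phi\le(c-2o)^\top\max\{\eta\mathbf 1,|Rv|\}\le g(v)-\eta q .
$$

Now take $w\in\mathcal M$ with $\|R_\sigma w\|_{\mathcal C}\le\beta_{\mathcal C}$. Since $\pi$ is greedy for $v$, (2) gives $R_\pi w-R_\xi w\le2D\mathbf 1$. Lemma 6 then gives

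$$
\phi\le\beta_{\mathcal C}+qD+\eta .
$$

Eliminating $q$ yields $g(v_{k+1})\le(1-t)g(v)+t(\beta_{\mathcal C}+\eta)$, where $t=\eta/(\eta+D)$. The claim follows by induction. ∎

A natural choice for bounding the expected loss is the *hybrid norm*, given by $\mathcal C=\{c:0\le c\le C\mu,\ \mathbf 1^\top c=1\}$ for some $C\ge1$. For uniform $\mu$ it averages the $|\mathcal S|/C$ largest residuals. Petrik and Zilberstein (2010) proposed this objective and left its relation to policy loss open.

**Corollary 10.** *Suppose $(1-\gamma)u_\pi\le C\mu$ for $\pi\in\{\pi^*,\pi_k\}$. With the hybrid norm and $k$ as in Theorem 9,*

$$
\alpha^\top(v^*-v_{\pi_k})\le\frac{2(\beta_{\mathcal C}+2\eta)}{1-\gamma}.
$$

*Moreover, $\beta_{\mathcal C}\le\min\{\beta,\,C^{1/p}\beta_{p,\mu}\}$ for every $p\ge1$, where $\beta_{p,\mu}$ is the evaluation error in the $\mu$-weighted $L_p$ norm.*

*Proof.* Both vectors $(1-\gamma)u_\pi$ belong to $\mathcal C$, so Lemma 1 gives the loss bound. For $c\in\mathcal C$ we have $c^\top|z|\le\|z\|_\infty$ and $c^\top|z|\le(c^\top|z|^p)^{1/p}\le C^{1/p}\|z\|_{p,\mu}$. ∎

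## 5. Sampling Guarantees

In a large MDP the constraints of (OAPI) cannot all be listed. We show that a random subset of them preserves the guarantee.

Let $\mathcal M=\{\Phi\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is a polytope given by explicit inequalities. Assume that all rewards and all representable values lie in $[-V,V]$. Draw $n$ states independently from a distribution $\mu$. For every distinct sampled state and every action, observe the reward and draw $n'$ successors. *Sampled OAPI* keeps only the constraints of the sampled states. It uses the empirical transitions both in these constraints and in the greedy step.

**Theorem 11.** *Let $0<\eta\le V$, $C\ge1$ and $\delta\in(0,1)$. There is an absolute constant $c_0$ such that the following holds. Suppose*

$$
n\ge c_0\frac{CV}{\eta}\Big(d\ln(2|\mathcal A|)\ln\frac{2CV}{\eta}+\ln\frac2\delta\Big),\qquad n'\ge c_0\frac{V^2}{\eta^2}\Big(d+\ln\frac{2n|\mathcal A|}{\delta}\Big).
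$$

*Let $v$ be the output of $\lceil(3V/\eta)\ln(3V/\eta)\rceil$ iterations of sampled OAPI. With probability at least $1-\delta$,*

$$
\mu\{s:|(Rv)(s)|>\beta+4\eta\}\le\frac{\eta}{CV}.
$$

*On this event, if $\pi$ is greedy for $v$ and both $(1-\gamma)u_\pi$ and $(1-\gamma)u_{\pi^*}$ are at most $C\mu$, then*

$$
\alpha^\top(v^*-v_\pi)\le\frac{2(\beta+7\eta)}{1-\gamma}.
$$

Neither the dimension $d$ nor the coverage coefficient $C$ multiplies the approximation error. They affect only the sample size. The running time is polynomial in the displayed parameters and the description of $\Theta$, and does not depend on $|\mathcal S|$.

*Proof.* We use two standard facts about a class of sets with VC dimension $h$ (Anthony and Bartlett, 1999, Chapter 4). Each holds with probability at least $1-\delta$.

- With $O(\kappa^{-2}(h+\ln(2/\delta)))$ independent samples, all empirical frequencies are within $\kappa$ of the true probabilities.
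- With $O(\kappa^{-1}(h\ln(2/\kappa)+\ln(2/\delta)))$ independent samples, every set of probability greater than $\kappa$ contains a sample.

The sets $\{s:(\Phi\theta)(s)>b\}$ have VC dimension at most $d+1$. Apply the first fact with $\kappa=\eta/(2V)$, integrate over $b\in[-V,V]$, and take a union bound over the sampled state-action pairs. With probability at least $1-\delta/2$, every empirical residual is within $\eta$ of the true residual, uniformly over $\mathcal M$.

Consider the MDP in which the sampled states have their empirical transitions. Let $\mathcal C$ be the set of distributions on these states. In this MDP, $\beta_{\mathcal C}\le\beta+\eta$. The objective of (7) is the maximum of $\eta$ and the objective of sampled OAPI, so the iterates of sampled OAPI also solve (7). Apply Theorem 9 with $D=2V$ and $g(v_0)\le3V$. The empirical residual of $v$ is at most $\beta+3\eta$. Hence $|Rv|\le\beta+4\eta$ at every sampled state.

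It remains to consider the sets $\{s:|R(\Phi\theta)(s)|>\beta+4\eta\}$. Membership of a state is determined by $2|\mathcal A|$ affine inequalities in $\theta$. On $h\ge d$ states these inequalities have at most $(2e|\mathcal A|h/d)^d$ truth patterns, so the VC dimension is $O(d\ln(2|\mathcal A|))$. The second fact, with $\kappa=\eta/(CV)$ and failure probability $\delta/2$, proves the first claim.

Finally, $|Rv|\le3V$ everywhere. Its mean under any distribution bounded by $C\mu$ is therefore at most $\beta+7\eta$, and Lemma 1 completes the proof. ∎

## 6. Discussion and Related ADP Methods

The global minimum of the residual is small whenever $v^*$ alone is nearly representable, and it can be much smaller than $\beta$. The next theorem shows that $\beta$ is exactly the level at which the problem becomes hard. It sharpens the NP-hardness result of Petrik and Zilberstein (2010).

**Theorem 12.** *Fix a rational $\gamma\in(1/2,1)$. Given an MDP, a subspace $\mathcal M$ containing $\mathbf 1$, and the value of $\beta$, it is NP-hard to distinguish $\min_{\mathcal M}\rho=\beta$ from $\min_{\mathcal M}\rho\le2(1-\gamma)\beta$.*

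The other standard measure of feature quality in approximate dynamic programming (ADP) is the *inherent Bellman error* (Munos and Szepesvári, 2008):

$$
\epsilon_B=\sup_{v\in\mathcal M}\min_{w\in\mathcal M}\|w-Lv\|_\infty .
$$

It also guarantees that a good solution exists. Intersect $\mathcal M$ with a sufficiently large $L_\infty$ ball around $v^*$. The correspondence $v\mapsto\{w\in\mathcal M:\|w-Lv\|_\infty\le\epsilon_B\}$ maps this set into itself, so Kakutani's theorem gives $\min_{\mathcal M}\rho\le\epsilon_B$. Nevertheless, Theorem 5 has no counterpart for $\epsilon_B$, even up to a constant factor, unless PPAD is solvable in polynomial time.

**Theorem 13.** *Fix a rational $\gamma$ for which $J=\lfloor\log_4(H/2)\rfloor\ge256$. Given an explicitly listed deterministic MDP and a polyhedron $\mathcal M$ with $\epsilon_B\le1$, it is PPAD-hard to find $v\in\mathcal M$ with $\rho(v)\le J/256$. This holds even when $\mathcal M$ is closed under adding constants.*

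Both theorems are proved in Appendix A.2.

A loss that is linear in the horizon has been obtained before by changing the form of the policy. Conservative policy iteration returns a mixture of policies (Kakade and Langford, 2002). Scherrer and Lesner (2012) use non-stationary policies, and KL-regularized methods average past action values (Vieillard et al., 2020). Confident API (Weisz et al., 2022) is the closest in its guarantee. It returns a deterministic stationary policy with loss $5\omega/(1-\gamma)$, where $\omega$ bounds the distance between estimated and true action values. That policy is defined through a sequence of earlier estimates.

Theorem 5 differs in bounding the Bellman residual itself, with constant one. Its output is a single representable function that both defines the policy and certifies its loss. The error is also measured by a residual, which can be $H$ times smaller than the corresponding distance (Remark 8).

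Among methods that minimize a residual, Xie and Jiang (2020) prove linear dependence on the horizon for global solutions of objectives that are non-convex in general. Piot et al. (2014) apply difference-of-convex programming, and (7) is a convex majorization step of the same kind. Lee and Yang (2026) study the geometry and stationary points of residual minimization for control. To our knowledge, these works do not give a polynomial-time method that attains the evaluation error.

Perkins and Precup (2002) make API converge by smoothing the improvement step, without a bound on the loss. Scherrer and Geist (2013) show that local optima of policy search have global guarantees. Corollary 7 is a counterpart of their result in the space of value functions.

## 7. Conclusion and Future Work

Adding the constraints of approximate linear programming to the evaluation step makes approximate policy iteration convergent, fast, and optimal in its dependence on the evaluation error. Global optimization is needed only to obtain a residual below that error, and doing so is NP-hard.

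The analysis is theoretical and has two main limitations. The sampled algorithm needs every action at each sampled state, and its loss bound needs coverage. The iteration bound for weighted norms is polynomial in $1/\eta$ rather than logarithmic. We do not know whether a geometric rate independent of $\eta$ holds for the $L_2$ norm.

## Appendix A. Proofs

### A.1 Properties of Policy Evaluation

*Proof of Proposition 3.* The value of a stochastic policy is a convex combination of the values of deterministic policies (Dadashi et al., 2019). For completeness, Cramer's rule and the linearity of determinants in each row give

$$
v_\sigma=\sum_{\pi\text{ deterministic}}\Big(\prod_s\sigma(s,\pi(s))\Big)\frac{\det(I-\gamma P_\pi)}{\det(I-\gamma P_\sigma)}\,v_\pi .
$$

The coefficients sum to one by the same linearity. They are non-negative because $I-t\gamma P$ is nonsingular for every stochastic $P$ and every $t\in[0,1]$, so all the determinants are positive.

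Since $\mathcal M$ is convex, some $w\in\mathcal M$ is within $\epsilon$ of $v_\sigma$. Then $\|R_\sigma w\|_\infty=\|(I-\gamma P_\sigma)(w-v_\sigma)\|_\infty\le(1+\gamma)\epsilon$. The other inequality follows from (1) with $w'=v_\pi$. ∎

*Proof of Proposition 4.* The states are $s,t_1,t_2,z$, and the last three are absorbing. Action $i\in\{1,2\}$ moves $s$ to $t_i$. The reward is $1$ at $z$ and $0$ elsewhere. The representable functions are

$$
w(t_1)=c+x,\quad w(t_2)=c-x,\quad w(s)=c-y,\quad w(z)=c+3y,\qquad c,x,y\in\mathbb R .
$$

Taking $x=y=0$ and $c=H/2$ shows that $\beta\le1/2$.

Under action 1, the residuals are

$$
e_1=(1-\gamma)(c+x),\qquad e_2=(1-\gamma)(c-x),
$$

$$
e_s=(1-\gamma)c-y-\gamma x,\qquad e_z=(1-\gamma)(c+3y)-1 .
$$

They satisfy

$$
2e_2-(3\gamma-2)e_1-3(1-\gamma)e_s-e_z=1 .
$$

For $\gamma>2/3$, the four coefficients are nonzero and their absolute values sum to $4$. The largest absolute residual is therefore at least $1/4$, and equality requires $e_2=1/4$ and $e_1=e_s=e_z=-1/4$. This happens exactly at $c=0$, $x=-H/4$, $y=H/4$.

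For this function, action 2 is strictly greedy, and the Bellman residual at $s$ is $-(1+\gamma)H/4$. By symmetry, evaluating action 2 leads back to action 1. ∎

### A.2 Computational Hardness

In both reductions the number of actions may depend on the state. Duplicating actions makes it uniform.

*Proof of Theorem 12.* As in Petrik and Zilberstein (2010), the policy selects a literal in each clause. Take a 3-CNF formula and add one clause consisting of a variable and its negation. For every literal $\ell$, create an absorbing state with reward $0$. For every clause, create a state whose actions move to its literals with reward $-1$.

A representable function has value $Hc$ at every clause and $Hc+x_\ell$ at literal $\ell$, where $x_{\neg\ell}=-x_\ell$. The residual at $\ell$ is $c+(1-\gamma)x_\ell$. The residual of moving from a clause to $\ell$ is $c+1-\gamma x_\ell$. Averaging over complementary literals shows that the largest absolute residual, under any policy, is at least $|c|$.

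The choice $x=0$, $c=-1/2$ has error $1/2$ for every policy. A policy that is uniform at the added clause has residual $c+1$ there, so its evaluation error is at least $1/2$. Thus $\beta=1/2$ and $\min\rho\le1/2$.

If the formula is satisfiable, take $c=0$ and $x_\ell=1$ on the true literals. This gives $\rho=1-\gamma=2(1-\gamma)\beta$. Conversely, suppose $\rho<1/2$. Then $c>-1/2$, and every clause has a literal with $\gamma x_\ell>c+1/2>0$. Making the literals with $x_\ell>0$ true satisfies the formula. ∎

*Proof of Theorem 13.* We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance is a possibly cyclic circuit in which every node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two rules.

- A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
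- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

We build $J$ copies of the circuit that operate on different time scales. Their residuals add up, while their approximation errors never occur in the same state.

*A numerical version of the circuit.* Set $c_i=1/2$ if node $i$ is the second output of a PURIFY gate, and $c_i=1/4$ otherwise. Let $f_i(p,q)=1-4(p-q)$ for NOR outputs and $f_i(p,q)=4(p-q)$ for the other nodes. Given numbers $x_i\in[0,1]$, let $a_i$ be the largest value among the inputs of the gate that outputs $i$. Suppose that

$$
\Big|x_i-f_i\big([a_i-c_i]_+,\,[a_i-c_i-\tfrac14]_+\big)\Big|\le\tfrac14\qquad\text{for all }i. \tag{8}
$$

Read $x_i\le1/4$ as $0$, read $x_i\ge3/4$ as $1$, and read other values as $\bot$. The quantity $4([a-c]_+-[a-c-1/4]_+)$ equals $0$ for $a\le c$ and $1$ for $a\ge c+1/4$. This gives the NOR rule and the copying rule for PURIFY. In addition, the first output of a PURIFY gate is $1$ when its input value is at least $1/2$, and the second is $0$ when that value is at most $1/2$. Hence (8) yields a solution.

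*One scale.* Fix an integer $m$. The parameters are $p_{i,l}$ and $q_{i,l}$ for $1\le l\le2m$, subject to $0\le p_{i,l}-q_{i,l}\le1/4$. Put $x_{i,l}=f_i(p_{i,l},q_{i,l})\in[0,1]$. There is an absorbing state $O$ with value $0$, and there are states $\mathsf P_{i,l},\mathsf Q_{i,l},\mathsf X_{i,l}$ with values

$$
v(\mathsf P_{i,l})=\gamma^{2m+l}m\,p_{i,l},\qquad v(\mathsf Q_{i,l})=\gamma^{2m+l}m\,q_{i,l},\qquad v(\mathsf X_{i,l})=\gamma^l\min\{l,m\}\,x_{i,l}.
$$

A state with index $l\ge2$ moves to the corresponding state with index $l-1$. Every state with index $1$ can move to $O$. All these rewards, and the reward at $O$, are zero. In addition, for each input $j$ of the gate that outputs $i$, the states $\mathsf P_{i,1}$ and $\mathsf Q_{i,1}$ can move to $\mathsf X_{j,2m}$. The respective rewards are $-\gamma^{2m+1}mc_i$ and $-\gamma^{2m+1}m(c_i+1/4)$.

Compute $a_i$ from the values $x_{j,2m}$, and define $p_{i,0}=[a_i-c_i]_+$ and $q_{i,0}=[a_i-c_i-1/4]_+$. The shifted parameters $p'_{i,l}=p_{i,l-1}$ and $q'_{i,l}=q_{i,l-1}$ are admissible. Let $v'$ be the function they represent. Direct substitution shows that $v'=Lv$ except at the states $\mathsf X_{i,l}$ with $l\le m$. At those states, $v'-Lv=\gamma^lx'_{i,l}\in[0,1]$.

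Call these exceptional states *inexact*, and call $O$, $\mathsf P_{i,l}$ and $\mathsf Q_{i,l}$ *test states*. A trajectory from $\mathsf P_{i,l}$ or $\mathsf Q_{i,l}$ can be in an inexact state only at times $l+m,\dots,l+2m-1$. All these times lie in the open interval $(m,4m)$.

*Combining the scales.* Take one component for each $m=4^j$, $0\le j<J$. Run the components in parallel, with independently chosen actions and summed rewards. Keep only the tuples of states that are reachable from tuples of test states. Let $\mathcal M$ consist of the sums of one representable function per component and an arbitrary constant. For fixed $\gamma$, this instance has polynomial size.

The Bellman backup of such a sum is the sum of the component backups, plus a constant. The intervals $(4^j,4^{j+1})$ are disjoint, so each retained tuple has at most one inexact component. Shifting the parameters in every component therefore shows that $\epsilon_B\le1$.

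*Decoding.* Suppose $v\in\mathcal M$ satisfies $\rho(v)\le J/256$. Its parameters can be read from the tuples in which all components but one are $O$. On tuples of test states, $Rv$ is a constant plus the sum of the component residuals. The width of its range is therefore the sum of the component widths, and it is at most $J/128$. Some component has width at most $1/128$. Its residual at $O$ is zero, so all its test residuals are at most $1/128$ in absolute value.

In that component, the residual at $\mathsf P_{i,l}$ equals $\gamma^{2m+l}m(p_{i,l}-p_{i,l-1})$. Moreover, $\gamma^{2m+l}\ge\gamma^{4m}\ge1-4^J/H\ge1/2$. Hence $|p_{i,l}-p_{i,l-1}|\le1/(64m)$, and summing over $l$ gives $|p_{i,2m}-p_{i,0}|\le1/32$. The same bound holds for $q$. It follows that

$$
|x_{i,2m}-f_i(p_{i,0},q_{i,0})|\le\tfrac14\qquad\text{for all }i .
$$

The values $x_{i,2m}$ satisfy (8), and so they solve the Pure-Circuit instance. ∎
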